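# Globally Optimal Lyapunov Certificates via Convex Quadratization Design for Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratization of a polynomial system can be extended off its lifting manifold in many ways, and the choice changes the region of attraction that a quadratic Lyapunov function certifies. Cai and Zardini optimize a spectral-norm certificate over a box of diagonal stabilizer gains. Their main theorem gives Clarke stationarity under an asymptotic sampling assumption, and leaves global optimality open.

We keep their setting, namely a Hurwitz equilibrium, an inner-quadratic monomial lift, and the identity Lyapunov weight, but we optimize over all admissible quadratic extensions. This larger problem is exactly one semidefinite program, whose cone has the order of a single inner step of their search. Its value is at least as good as the global optimum of every gain box, and each Clarke stationary point of the larger problem is globally optimal. For rational data and a prescribed bound on the trace of the Lyapunov matrix, an $\varepsilon$-optimal rational certificate is computable in polynomial time. In contrast, the box optimum is NP-hard to approximate within any exponential factor.

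For the lift by all monomials of degree at most $D$, the optimal squared bound is $O(1/\log D)$, and this order is sharp in the worst case. Consequently, near-optimal solutions eventually certify every compact set of states whose trajectories converge inside the open unit cube. Any compact subset of the region of attraction has this property after rescaling the state.

**Key words.** polynomial systems, quadratization, region of attraction, semidefinite programming, converse Lyapunov theorems

## 1. Introduction

To certify part of the region of attraction (ROA) of a stable equilibrium, one usually exhibits a sublevel set on which a Lyapunov function decreases. Quadratization offers an economical route for polynomial systems. After suitable monomials are adjoined to the state, the dynamics become the restriction of a quadratic system to an invariant manifold. The lifted linearization can always be made Hurwitz [CP24], and a spectral-norm bound then certifies an ellipsoid [TVG96, K21].

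Cai and Zardini [CZ26] treat the dynamics off the manifold as a design variable. Their optimal dissipative quadratization (ODQ) assigns one gain to each auxiliary equation. It minimizes the bound over a box of gains by gradient sampling, solving a semidefinite program (SDP) at each trial point. Their main theorem [CZ26, Thm. 4.5] states that accumulation points are box-Clarke stationary, provided the sampled gradient hulls converge to the Clarke subdifferential. They list global optimization, the full extension space, and rational verification as open directions.

Several tools used below are established elsewhere. Multiplying an unstructured gain by the Lyapunov matrix is the classical linearizing substitution of feedback and observer design [BEFB94]. Multipliers for algebraic relations among lifted coordinates appear in the annihilator conditions of [TD14]. Convex reformulations are known to exclude spurious stationary points in policy optimization [GH22, ZPT24], whereas bounded structured feedback design is NP-hard [BT97].

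Converse results are also available for direct sum-of-squares (SOS) methods. Jones and Peet [JP21] give an SOS hierarchy whose inner approximations converge in volume to a bounded ROA. Degree bounds for SOS Lyapunov functions are proved in [PP12], with matching worst-case lower bounds in [ZZG26]. These bounds concern the function and not the certificate of its decrease. None of these results applies to the more rigid ODQ certificate, which fixes the Lyapunov weight and requires a two-sided estimate on the whole lifted space.

**Contributions and organization.** We replace conditional stationarity by global optimality. We do so by enlarging the design space, rather than by reanalyzing the algorithm of [CZ26]. Theorem 3.2 explains this choice: the box optimum is NP-hard to approximate, and it can be worse than the optimum over all extensions by an arbitrary factor.

Theorem 4.1 shows that the optimum over all extensions is the value of one SDP, and that this problem has no spurious Clarke stationary points. Corollary 4.2 gives the polynomial-time guarantee under a trace bound. Theorem 4.3 shows that, for full monomial lifts, the same program exhausts the part of the ROA whose trajectories stay in the open unit cube. It also determines the worst-case convergence order of the optimal value.

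Section 2 recalls the certificate, Section 3 formulates the problem, and Section 4 solves it. Section 5 raises the threshold for the planar quintic of [CZ26] from $3.04$ to more than $3.9$, with the same lift and weight. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb S^N$ for the symmetric matrices, and $\partial_C$ for the Clarke subdifferential. A tuple $G=(G_1,\dots,G_N)\in(\mathbb S^N)^N$ is identified with the $N^2\times N$ matrix that stacks its entries. Put
$$
G(w):=\sum_i w_iG_i,\qquad c_G(w):=w^\top G(w)w,\qquad
X(P,G,\tau):=\begin{bmatrix}P\otimes I_N&G\\G^\top&\tau I_N\end{bmatrix}.
$$
For $P\succ0$, let $\|G\|_P:=\|(P^{-1/2}\otimes I_N)G\|$. The Schur complement and the identity $c_G(w)=(w\otimes w)^\top Gw$ give
$$
X(P,G,\tau)\succeq0\iff\|G\|_P^2\le\tau,\qquad
|c_G(w)|\le\|G\|_P\sqrt{w^\top Pw}\,\|w\|^2. \tag{2.1}
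$$

### 2.2. Polynomial systems and their quadratic extensions

Throughout, $\dot x=p(x)$ is a polynomial system on $\mathbb R^n$ with $p(0)=0$ and a Hurwitz Jacobian at $0$. Its Lie derivative is $\mathcal Lf:=\nabla f\cdot p$.

A *lift* is a map $\Phi(x)=(x,g(x))\in\mathbb R^N$, with $N=n+m$ and coordinates $w=(x,y)$, that has two properties.

- Each $g_i$ is a monomial equal to a product $a_ib_i$ of two earlier coordinates. The polynomial $h_i:=y_i-a_ib_i$ is its *stabilizer*.
- Some vector field $F_0$ of degree at most two satisfies $F_0\circ\Phi=\mathcal L\Phi$.

Any field with the second property is an *admissible extension*. Let $r=(r_1,\dots,r_s)^\top$ be a basis of the polynomials of degree at most two that vanish on $\Phi(\mathbb R^n)$. The admissible extensions form the affine space
$$
\mathcal E=\{F_0+Lr:L\in\mathbb R^{N\times s}\}.
$$
Each has the form $F(w)=Aw+q(w)$ with $q$ homogeneous quadratic. Let $\mathcal H\subset\mathcal E$ be the open subset on which $A$ is Hurwitz. It is nonempty, because it contains the *stabilizer extension*
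$$
F_\Lambda:=F_0-\sum_{i=1}^m\lambda_ie_{n+i}h_i
$$
for large uniform gains [CZ26, Cor. 3.2].

### 2.3. Ellipsoidal Lyapunov certificates

For $F\in\mathcal H$, let $P=P(F)\succ0$ solve $A^\top P+PA=-I_N$. A *representation* of $q$ is an identity $q(w)=\sum_iw_iM_iw$. It determines the tuple $G_i=M_i^\top P+PM_i$, and $\|G\|_P$ is the bound called $\|J\|$ in [CZ26]. Let $\phi(F)$ be its minimum over all representations. The *threshold* of $F$ is $1/\phi(F)$, with $1/0:=+\infty$.

The first assertion below follows from a dimension count in the proof of [CZ26, Prop. 3.10]. We give an explicit reconstruction.

**Lemma 2.1 (Elimination of the representation).** *For $F\in\mathcal H$,*
$$
\phi(F)=\min\{\|G\|_P:\ G\in(\mathbb S^N)^N,\ c_G(w)=2w^\top Pq(w)\}. \tag{2.2}
$$
*If $q_j(w)=w^\top S_jw$ with $S_j\in\mathbb S^N$, then for every $w\ne0$,*
$$
\frac{2|w^\top Pq(w)|}{\sqrt{w^\top Pw}\,\|w\|^2}\le\phi(F)\le2\sum_j\sqrt{P_{jj}}\,\|S_j\|. \tag{2.3}
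$$

*Proof.* Every representation gives a tuple feasible in (2.2). Conversely, let $G$ be feasible. Put $u(w):=Pq(w)-\frac12G(w)w$, and let $u'$ be its Jacobian. Differentiating $w^\top u=0$ gives $u'^\top w=-u$, and Euler's identity gives $u'w=2u$. Hence the linear matrix function
$$
M(w):=P^{-1}\Big(\tfrac12G(w)+\tfrac13\big(u'(w)-u'(w)^\top\big)\Big) \tag{2.4}
$$
satisfies $M(w)w=q(w)$ and $M(w)^\top P+PM(w)=G(w)$. The minimum is attained because it is a distance to an affine subspace.

The lower bound in (2.3) follows from (2.1). For the upper bound, take $G=2\sum_j(Pe_j)\otimes S_j$. ∎

Set $V(x):=\Phi(x)^\top P\Phi(x)$. By (2.1) and (2.2),
$$
\big|\mathcal LV+\|\Phi\|^2\big|\le\phi(F)\sqrt V\,\|\Phi\|^2\quad\text{on }\mathbb R^n. \tag{2.5}
$$
Thus, for $0<\rho<1/\phi(F)$, the compact set $\{V\le\rho^2\}$ is positively invariant and lies in the ROA.

## 3. Problem formulation

### 3.1. The full family and the gain box

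A compact box $B\subset\mathbb R^m$ is *admissible* if $F_\Lambda\in\mathcal H$ for all $\Lambda\in B$. ODQ seeks $\phi_B:=\min_{\Lambda\in B}\phi(F_\Lambda)$. We drop the restriction to this family.

**Problem 3.1 (Full-family certificate optimization).** Given $p$ and $\Phi$, compute
$$
\phi_\star:=\inf_{F\in\mathcal H}\phi(F),
$$
together with extensions that approach this value.

We have $\phi_\star\le\phi_B$ for every reference extension, stabilizer factorization, and admissible box. The restricted problem can be both intractable and far from optimal.

**Theorem 3.2 (Hardness and suboptimality of the gain box).** *Consider quartic systems with integer coefficients, with $F_0$ part of the input and with admissible box $B=[0,1]^m$.*

1. *For every fixed polynomial $\pi$ with nonnegative coefficients, it is NP-hard to approximate $\phi_B$ within the factor $2^{\pi(N)}$. It is also NP-hard to find $\Lambda\in B$ with $\phi(F_\Lambda)\le2^{\pi(N)}\phi_B$.*
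2. *There are instances of one fixed dimension, indexed by integers $K\ge1$, with $\phi_\star=O(K)$ and $\phi_B=\Omega(K^2)$.*

*Proof.* See Appendix A. ∎

### 3.2. The certified set at finite radius

In [CZ26, §3.3], the threshold is related to the certified volume at leading order near the origin. We need a comparison at finite radius. Define the *lifted energy*
$$
W_\Phi(x):=\int_0^\infty\|\Phi(x(t))\|^2\,dt
$$
on the ROA, where $x(t)$ starts at $x$, and put $W_\Phi:=+\infty$ elsewhere. This function does not depend on the extension.

**Proposition 3.3 (Energy sandwich).** *Let $F\in\mathcal H$, let $\rho>0$ satisfy $\rho\,\phi(F)\le1$, and let $0<\theta<1$. Put*
$$
\underline a(\theta):=\int_0^\theta\frac{2t\,dt}{1+t},\qquad
\overline a(\theta):=\int_0^\theta\frac{2t\,dt}{1-t}.
$$
*Then*
$$
\{W_\Phi\le\underline a(\theta)\rho^2\}\subseteq\{V\le\theta^2\rho^2\}\subseteq\{W_\Phi\le\overline a(\theta)\rho^2\}.
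$$
*In particular, $\{W_\Phi\le\rho^2/6\}\subseteq\{V\le\rho^2/4\}$.*

*Proof.* Let $b_\pm(v):=\int_0^v(1\pm\sqrt t/\rho)^{-1}dt$. By (2.5), $\mathcal L\,b_+(V)\ge-\|\Phi\|^2$ everywhere, and $\mathcal L\,b_-(V)\le-\|\Phi\|^2$ on $\{V<\rho^2\}$. Integration along convergent trajectories gives $b_+(V)\le W_\Phi$ everywhere, and $W_\Phi\le b_-(V)$ on $\{V<\rho^2\}$.

Both $b_\pm$ are strictly increasing, with $b_+(\theta^2\rho^2)=\underline a(\theta)\rho^2$ and $b_-(\theta^2\rho^2)=\overline a(\theta)\rho^2$. Finally, $\underline a(1/2)=1-2\log(3/2)>1/6$. ∎

A large threshold therefore forces a large certified set, however $P(F)$ varies.

## 4. Solving the full-family certificate problem

### 4.1. The exact semidefinite program

The direction space of $\mathcal E$ is closed under multiplication by arbitrary matrices, a property that the diagonal stabilizer directions lack. This permits the substitution $Y=PL$ and leads to the program
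$$
\boxed{\begin{aligned}
\tau_\star:=\inf_{P,G,Y,\tau}\ &\tau\\
\text{s.t.}\quad&2w^\top\big(PF_0(w)+Yr(w)\big)+\|w\|^2=c_G(w)\quad\text{for all }w,\\
&X(P,G,\tau)\succeq0.
\end{aligned}} \tag{4.1}
$$
Here $P\in\mathbb S^N$, $G\in(\mathbb S^N)^N$, and $Y\in\mathbb R^{N\times s}$. Matching coefficients turns the first constraint into linear equations.

**Theorem 4.1 (Global optimality).** *Under the assumptions of Section 2.2, the following hold.*

1. *We have $\tau_\star=\phi_\star^2$, and hence $\tau_\star\le\phi_B^2$ for every admissible box. Feasible points with $P\succ0$ are dense in the feasible set. Each of them gives an extension*
$$
F=F_0+P^{-1}Yr\in\mathcal H,\qquad P(F)=P,\qquad\phi(F)^2\le\tau .
$$
2. *The function $\phi$ is locally Lipschitz on $\mathcal H$. For all $F,F'\in\mathcal H$ and $\xi\in\partial_C(\phi^2)(F)$,*
$$
\phi(F')^2\ge\phi(F)^2+\big\langle\xi,\ P(F)^{-1}P(F')(F'-F)\big\rangle. \tag{4.2}
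$$
*In particular, every Clarke stationary point of $\phi$ on $\mathcal H$ is a global minimizer.*

*Proof.* (1) Let $F=F_0+Lr\in\mathcal H$. Take $P=P(F)$, $Y=PL$, a minimizer $G$ in (2.2), and $\tau=\phi(F)^2$. The Lyapunov equation gives $2w^\top PF+\|w\|^2=2w^\top Pq=c_G$. By (2.1) this point is feasible, so $\tau_\star\le\phi_\star^2$.

Conversely, take a feasible point with $P\succ0$. Then $F:=F_0+P^{-1}Yr$ lies in $\mathcal E$, and $2w^\top PF+\|w\|^2=c_G$. The quadratic part of this identity reads $A^\top P+PA=-I_N$. Hence $A$ is Hurwitz and $P(F)=P$. The cubic part reads $2w^\top Pq=c_G$, so $\phi(F)^2\le\tau$ by (2.1) and (2.2).

Every feasible point has $P\succeq0$, and some feasible point has $P\succ0$ because $\mathcal H\neq\varnothing$. Convex combinations give the density claim, and therefore $\phi_\star^2\le\tau_\star$.

(2) Let $G^0(F)$ be the fully symmetric coefficient tensor of $2w^\top P(F)q(w)$. Both $G^0$ and $P$ are smooth in $F$, and
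$$
\phi(F)=\min_{Z:\,c_Z=0}\|G^0(F)+Z\|_{P(F)}.
$$
On a compact ball in $\mathcal H$ these norms are uniformly equivalent, so the minimizers $Z$ lie in a fixed compact set. Thus $\phi$ is locally a minimum of uniformly Lipschitz functions.

Put $P:=P(F)$, $P':=P(F')$, and $P_t:=(1-t)P+tP'$ for $0\le t\le1$. Apply part (1) to the convex combination of the feasible points built from $F$ and $F'$. It gives
$$
F_t=F+tP_t^{-1}P'(F'-F)\in\mathcal H,\qquad
\phi(F_t)^2\le(1-t)\phi(F)^2+t\phi(F')^2 .
$$
If $\phi^2$ is differentiable at $F$, letting $t\downarrow0$ proves (4.2) for its gradient. For fixed $F'$, the inequality is continuous in $(F,\xi)$ and affine in $\xi$. It therefore extends to the convex hull of limits of gradients, which is $\partial_C(\phi^2)(F)$.

Finally, suppose $0\in\partial_C\phi(F)$. If $\phi(F)=0$, then $F$ is optimal. Otherwise $0\in2\phi(F)\partial_C\phi(F)=\partial_C(\phi^2)(F)$, and (4.2) applies with $\xi=0$. ∎

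The theorem does not assert that the infimum is attained.

### 4.2. Cost and finite guarantee

Program (4.1) has $O(N^3)$ scalar variables and one semidefinite block of order $N^2+N$. The inner SDP of [CZ26] has the same orders and is solved at every trial gain.

We use the following theorem of Grötschel, Lovász, and Schrijver, as stated in [dKV16, Thm. 1.1]. Suppose a rational SDP comes with a rational feasible point. Suppose also that, within the affine constraint space, the feasible set lies between two balls of known radii $R_1\le R_2$ about that point. Then an exactly feasible, rational, $\varepsilon$-optimal point is computable in time polynomial in the input size, $\log(R_2/R_1)$, and $\log(1/\varepsilon)$.

**Corollary 4.2 (Rational certificates in polynomial time).** *Let a lift, a rational $F_0\in\mathcal H$, and rationals $b\ge\operatorname{tr}P(F_0)$ and $\varepsilon\in(0,1)$ be given. In time polynomial in their bit size, one can compute a rational $F\in\mathcal H$ and a rational representation satisfying*
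$$
\|G\|_{P(F)}^2\le\varepsilon+\inf\{\phi(F')^2:F'\in\mathcal H,\ \operatorname{tr}P(F')\le b\}.
$$
*The right side is at most $\phi_B^2+\varepsilon$ for every admissible box on which $\operatorname{tr}P(F_\Lambda)\le b$.*

*Proof.* Put $P^0:=P(F_0)$, $G^0:=G^0(F_0)$, and
$$
\tau^0:=1+\operatorname{tr}\big(G^{0\top}(P^0\otimes I_N)^{-1}G^0\big).
$$
Eliminate $Y$ from the equations of (4.1). Replace the cone constraint by
$$
\operatorname{diag}\big(X(P,G,\tau),\ b+1-\operatorname{tr}P,\ \tau^0+1-\tau\big)\succeq0.
$$
Since $\phi(F_0)^2<\tau^0$, the new optimal value is at most the stated infimum.

At $(P^0,G^0,\tau^0)$ this matrix is positive definite and has polynomial bit size, so its least eigenvalue is at least $2^{-\mathrm{poly}}$. On the feasible set its trace is at most $N(b+\tau^0+2)$. The quoted theorem therefore gives a rational $\varepsilon/2$-optimal point.

Mix this point with $(P^0,G^0,\tau^0)$, giving the latter weight $\varepsilon/(2\tau^0)$. This makes $P\succ0$ and raises $\tau$ by at most $\varepsilon/2$. Recover $Y$ by a linear solve, $F$ by Theorem 4.1, and the representation by (2.4). ∎

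The output satisfies the Lyapunov equation exactly, so it needs no residual correction.

### 4.3. Convergence to the region of attraction

For $D\ge D_0:=\max\{2,\deg p\}$, let $\Phi_D$ list all monomials of degrees $1,\dots,D$ in order of degree. This is a lift, since each component of $\mathcal L\Phi_D$ has degree at most $2D$ and no constant term. Let $\tau_D$ be the value of (4.1) for $\Phi_D$.

On the cube $(-1,1)^n$, the sums $\|\Phi_D\|^2$ increase to
$$
\psi(x):=\prod_{i=1}^n(1-x_i^2)^{-1}-1.
$$
Let $\mathcal A$ be the set of states whose trajectories remain in $(-1,1)^n$ and converge to $0$. On $\mathcal A$, put $W(x):=\int_0^\infty\psi(x(t))\,dt$.

**Theorem 4.3 (Completeness and sharp rate).** *For every polynomial system with a Hurwitz equilibrium at $0$, there are constants $C_p,c_p>0$ such that the following hold for all $D\ge D_0$.*

1. *We have $\tau_D\le C_p/\log D$.*
2. *Every feasible point of (4.1) with $P\succ0$ and $\tau\le\tau_D+1/\log D$ satisfies*
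$$
\{x\in\mathcal A:W(x)\le c_p\log D\}\subseteq\{x:4\tau\,\Phi_D(x)^\top P\Phi_D(x)\le1\}\subseteq\mathrm{ROA}.
$$
*The set on the left contains any given compact subset of $\mathcal A$ once $D$ is large.*

*The order in part 1 cannot be improved in general: for $\dot x=-x+4x^3$, we have $\tau_D\ge1/(2\log(3D))$.*

*Proof.* See Appendix B. ∎

A compact subset of the ROA has a bounded forward orbit, so it lies in $\mathcal A$ after a suitable rescaling of $x$. If the ROA is bounded, one rescaling makes $\mathcal A$ the entire ROA, and the certified sets then converge to it in volume. Each degree requires one SDP, with no alternation or bisection.

## 5. A worked example: the planar quintic

The principal example of [CZ26] is $\dot x_1=-x_1+x_2$, $\dot x_2=-2x_2-x_1^5$. Its stabilizers are $h_1=y_1-x_1^2$ and $h_2=y_2-x_1y_1$, and
$$
F_0=(-x_1+x_2,\ -2x_2-y_1y_2,\ -2y_1+2x_1x_2,\ -3y_2+3x_2y_1).
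$$
The gain search there returns the radius $3.040679$. We give a better feasible point of (4.1) that can be checked by hand. All decimals in the matrices are exact.

Put $\xi:=(x_1,x_2,y_2)$ and $w^\top Pw:=\xi^\top\Pi\xi+\frac12y_1^2$, and define
$$
\Pi=\begin{bmatrix}1/2&1/6&-0.16\\1/6&1/3&0.04\\-0.16&0.04&1/9\end{bmatrix}\succ0,\qquad
C=\begin{bmatrix}0.28&0.16&0\\0.16&0.24&0\\0&0&-0.08\end{bmatrix}.
$$
Expansion gives
$$
2w^\top PF_0+\|w\|^2=y_1\,\xi^\top C\xi-y_1h_1+\big(1.28x_1-0.72x_2+\tfrac13y_2\big)h_2 .
$$
Choose $Y$ to cancel the last two terms. Let $a:=\Pi(1,1,0)^\top$, $k:=(0.15,0.15,0)^\top$, and $Z:=C-ka^\top-ak^\top$. In the coordinate order $(\xi,y_1)$, set
$$
G(w):=\begin{bmatrix}y_1Z&(a^\top\xi)k\\(a^\top\xi)k^\top&0\end{bmatrix}.
$$
Then $c_G=y_1\xi^\top C\xi$. Since $a^\top\Pi^{-1}a=7/6$,
$$
G^\top(P^{-1}\otimes I_4)G=\operatorname{diag}\big(2Z^2+\tfrac76kk^\top,\ \tfrac76\|k\|^2\big).
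$$
The largest absolute row sum of this matrix is $0.065526<3.9^{-2}$. Hence $1/\phi_\star>3.9$. We do not claim that this feasible point is optimal.

## 6. Conclusion and Future Work

For a fixed lift and weight, the computational difficulty of ODQ comes from restricting the extension to diagonal gains. Over all admissible extensions the problem is one SDP, and stationarity implies global optimality. With full monomial lifts and suitable scaling, the same certificate reaches every compact subset of the ROA.

Full lifts grow combinatorially, so it remains to find sparse sequences of lifts with the same property. Joint optimization of the weight and the extension is not covered here. We have also not benchmarked an implementation of (4.1).

## Appendix A. Proof of the hardness theorem

*Proof of Theorem 3.2.* We reduce from one-in-three satisfiability without negations, which is NP-complete [GJ79, LO4]. An instance is a set $\mathcal V$ of variables and a family $\mathcal C$ of three-element subsets. It is satisfiable if some assignment makes exactly one variable true in each $c\in\mathcal C$.

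**Construction.** Let $\mathcal I:=\{0\}\cup\mathcal V\cup\{a,b\}\cup\mathcal C$, ordered as written, and let $m:=|\mathcal I|$. For an integer $K\ge1$, define $\Gamma\in\mathbb Z^{\mathcal I\times\mathcal I}$ by the nonzero entries
$$
\begin{gathered}
\Gamma_{00}=\Gamma_{aa}=\Gamma_{cc}=-2,\qquad\Gamma_{bb}=-4,\qquad\Gamma_{ii}=-3\quad(i\in\mathcal V),\\
\Gamma_{i0}=K\quad(i\in\mathcal V\cup\{a,b\}),\qquad
\Gamma_{ci}=K\quad(i\in c),\qquad\Gamma_{ca}=-K,\qquad\Gamma_{cb}=-2K,
\end{gathered}
$$
where $c$ ranges over $\mathcal C$. Consider the quartic system
$$
\dot u=-u,\qquad\dot v=-v,\qquad\dot\xi=(\Gamma+I_m)\xi+ve_0,\qquad\dot z=-z+u^2\|\xi\|^2 .
$$
Lift it by $y=u\xi$, so that $N=2m+3$ and $h_i=y_i-u\xi_i$. The reference extension keeps the first three equations and sets
$$
\dot z=-z+\|y\|^2,\qquad\dot y=\Gamma y+uv\,e_0 .
$$
For $\Lambda\in[0,1]^m$, the linear part $A$ of $F_\Lambda$ is triangular with diagonal entries at most $-1$. Hence the box is admissible. Both $A$ and $P$ are block diagonal with respect to $(u,v,\xi)$, $z$, and $y$. The quadratic part has the nonzero components
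$$
q_z=\|y\|^2,\qquad q_y=uv\,e_0+u\operatorname{diag}(\Lambda)\xi .
$$
The symmetric matrix of each scalar component has norm at most one.

**Responses.** We use $w^\top Pw=\int_0^\infty\|e^{At}w\|^2dt$. Write $E_\mu(t):=e^{-\mu t}$ and $\mu_i:=\lambda_i-\Gamma_{ii}$. For $\mu\ge1$ we have $\|E_\mu\|_{L^2}\le1$, and convolution with $E_\mu$ does not increase the $L^2(0,\infty)$ norm. Solving the triangular system therefore gives three facts.

- From the unit initial state in $z$, or in $y_i$ with $i\neq0$, each coordinate of the response has $L^2$ norm at most $2K$.
- From the unit initial state in $y_0$, the coordinate $y_c$ equals $K^2f_c$, where
$$
f_c:=E_{\mu_0}*E_{\mu_c}*\Big(\sum_{i\in c}E_{\mu_i}-E_{\mu_a}-2E_{\mu_b}\Big).
$$
  All other coordinates have norm at most $K$.
- From $\bar w:=e_u+e_v+e_{y_0}$, each coordinate has norm at most $6K^2$. Thus $\bar w^\top P\bar w\le36NK^4$.

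**Satisfying assignments give small values.** Put $\lambda_i=0$ for true variables and $\lambda_i=1$ for false ones. Put $\lambda_a=1$, and let all remaining gains be zero. Then $\mu_a=3$, $\mu_b=4$, and every $f_c$ vanishes. Hence $P_{jj}\le4NK^2$ for every index $j$ with $q_j\ne0$, and (2.3) gives
$$
\phi(F_\Lambda)\le4N^{3/2}K. \tag{A.1}
$$

**Violated clauses give large values.** Round any $\Lambda\in B$ by declaring $i$ true when $\lambda_i<1/2$. Suppose this assignment violates $c$. Then the three gains indexed by $c$ are all at least $1/2$, or two of them are at most $1/2$. This confines the seven gains on which $f_c$ depends to a compact set that is independent of the instance and of $K$.

On this set $f_c\ne0$. Indeed, if $f_c=0$, Laplace transformation gives the multiset equality $\{\mu_i:i\in c\}=\{\mu_a,\mu_b,\mu_b\}$. Since $\mu_a\le3\le\mu_i\le4\le\mu_b$, the three gains would be a permutation of $(0,1,1)$, which is excluded.

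By continuity and compactness, $\|f_c\|_{L^2}^2\ge c_0$ for an absolute rational constant $c_0>0$. Since $q(\bar w)=e_z+e_{y_0}$, we obtain $\bar w^\top Pq(\bar w)=P_{y_0y_0}\ge c_0K^4$. Now (2.3) gives
$$
\phi(F_\Lambda)\ge\frac{2c_0K^4}{6\sqrt N K^2\cdot3}=\frac{c_0K^2}{9\sqrt N}. \tag{A.2}
$$

**Conclusion.** Choose an integer $K>36N^22^{\pi(N)}/c_0$ of polynomial bit size. The bound in (A.2) then exceeds $2^{\pi(N)}$ times the bound in (A.1). For an unsatisfiable instance, (A.2) holds throughout $B$, so an approximation of $\phi_B$ decides satisfiability. For a satisfiable instance, every $2^{\pi(N)}$-approximate gain rounds to a satisfying assignment. This proves part 1.

For part 2, fix an unsatisfiable instance. Replace the $y$-equations by the admissible alternative
$$
\dot y_i=\Gamma_{ii}y_i+u\Big(\sum_{j\ne i}\Gamma_{ij}\xi_j+\delta_{i0}v\Big).
$$
Every nonzero quadratic component now has $P_{jj}\le1$ and $\|S_j\|\le2K$. Thus $\phi_\star\le4NK$ by (2.3), while (A.2) bounds $\phi_B$ from below. ∎

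## Appendix B. Proof of the completeness theorem

We start from a saturated maximal Lyapunov function, in the tradition of Zubov's method [VV85, JP21]. The main difficulty is that its approximation error must be dominated by squares contained in the Lyapunov function itself, while adding such squares creates new errors.

We resolve this with high-degree squares whose sum nearly equals a fixed quadratic, coefficient by coefficient. This uses the idea behind the $\ell^1$ density of sums of squares [BCR76, LN07], together with Chebyshev coefficient bounds of the kind used in [dKVL24].

### B.1. Reduction to an identity in the original variables

**Lemma B.1 (Cubic relations).** *Let $f(w)$ contain only monomials of degrees two and three, and suppose $f\circ\Phi_D=0$. Then $f=w^\top Yr(w)$ for some $Y$.*

*Proof.* Call two monomials equivalent if their difference lies in the linear space $\{w^\top Yr\}$. The coefficients of the monomials of $f$ with a common image $x^\alpha$ sum to zero. It thus suffices to show that all such monomials are equivalent.

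Each is a division of the $|\alpha|$ factors of $x^\alpha$ into two or three nonempty blocks of size at most $D$. Keep one block and redivide the remaining factors into one or two such blocks. This changes the monomial by a coordinate times a relation of degree at most two, so it is an equivalence.

If $|\alpha|=2$, there is only one division. Otherwise, splitting a block if necessary produces three blocks. Moving factors from a largest block to a smallest block makes the sizes differ by at most one. Exchanges of single factors between two blocks then connect all divisions with these sizes. ∎

**Lemma B.2 (A sufficient identity).** *Let $v_j$ be finitely many polynomials of degree at most $D$ that vanish at $0$, and let $S_j\in\mathbb S^N$. Suppose that $V-\sum_jv_j^2$ is a sum of squares of such polynomials, and that*
$$
\mathcal LV+\|\Phi_D\|^2=\sum_jv_j\,\Phi_D^\top S_j\Phi_D .
$$
*Then $\tau_D\le\sum_j\|S_j\|^2$.*

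*Proof.* Write $v_j=a_j^\top\Phi_D$ and $V=\Phi_D^\top P\Phi_D$, with $P\succeq\sum_ja_ja_j^\top$. For $G:=\sum_ja_j\otimes S_j$ and $\tau:=\sum_j\|S_j\|^2$,
$$
X(P,G,\tau)\succeq\sum_j\begin{bmatrix}a_j\otimes I_N\\S_j\end{bmatrix}\begin{bmatrix}a_j\otimes I_N\\S_j\end{bmatrix}^\top\succeq0 .
$$
Lemma B.1, applied to $2w^\top PF_0+\|w\|^2-c_G$, supplies a matrix $Y$ that makes this point feasible in (4.1). ∎

### B.2. The limiting energy

From now on, $\ell\ge1$ is a parameter. Constants $C$ may change from line to line, and depend only on $p$ and on fixed orders of differentiation. A quantity is *moderate* if it is at most $e^{C\ell}$.

**Lemma B.3 (Regularity of the energy).** *The set $\mathcal A$ is open, $W$ is smooth on it, and $\mathcal LW=-\psi$. For some $c_1>0$,*
$$
W\ge c_1\log(1+\psi)\ge c_1\|x\|^2. \tag{B.1}
$$
*The sublevel sets of $W$ are compact. Derivatives of $W$ of each fixed order are moderate on $\{W\le2\ell\}$.*

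*Proof.* The flow contracts exponentially, in a suitable norm, on a small invariant ellipsoid about $0$. Continuous dependence then shows that $\mathcal A$ is open.

Each derivative of $x(t)$ with respect to the initial state solves the variational equation. Its forcing consists of products of lower-order derivatives, with coefficients bounded on the cube. By induction and variation of constants, these derivatives are bounded by $e^{C(1+t)}$ on $\mathcal A$. They also decay exponentially, locally uniformly on $\mathcal A$. We may therefore differentiate under the integral, so $W$ is smooth and $\mathcal LW=-\psi$.

On the cube, $\|p(x)\|\le C\|x\|$ and $\|x\|^2\le\min\{\psi,n\}$. Hence
$$
|\mathcal L\log(1+\psi)|\le\sum_i\frac{2|x_ip_i|}{1-x_i^2}\le C\|x\|^2(1+\psi)\le C(1+n)\psi .
$$
Integration gives the first inequality in (B.1). The second follows from $-\log(1-t)\ge t$.

By (B.1), trajectories from $\{W\le t\}$ stay in a fixed compact subset of the open cube. So does the trajectory from any limit point of this set. By Fatou's lemma, that trajectory has $\int\psi\le t$. It must therefore enter the small ellipsoid, so the limit point lies in $\{W\le t\}$. This proves compactness.

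The set $\{W\le1\}$ contains a ball of some radius $r_0$ about $0$, and $\mathcal LW\le-r_0^2$ outside that ball. Thus $W(x)\le2\ell$ implies $W(x(t_0))\le1$ for $t_0:=2\ell/r_0^2$. Differentiate the identity
$$
W(x)=\int_0^{t_0}\psi(x(t))\,dt+W(x(t_0)).
$$
The flow derivatives are moderate up to time $t_0$. Derivatives of $\psi$ of order $\nu$ are at most $C(1+\psi)^{\nu+1}$, which is moderate by (B.1). Derivatives of $W$ are bounded on the compact set $\{W\le1\}$. The last claim follows. ∎

### B.3. The upper bound

Write $\mathfrak m^j$ for the smooth functions whose derivatives of order less than $j$ vanish at $0$. Since $p(0)=0$, the operator $\mathcal L$ preserves $\mathfrak m^j$. For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its monomial coefficients.

Let $1\le R\le2$, and let $\|f\|_{C^\nu}$ be the largest supremum on $[-R,R]^n$ of a partial derivative of order at most $\nu$. Expand a smooth $f$ in tensor Chebyshev polynomials, $f=\sum_\alpha\hat f_\alpha T_\alpha(x/R)$. Integration by parts after the substitution $x_i=R\cos\theta_i$ gives $|\hat f_\alpha|\le C\|f\|_{C^\nu}(1+|\alpha|)^{-\nu}$. Markov's inequality gives $\|T_\alpha(\cdot/R)\|_{C^\nu}\le(1+|\alpha|)^{2\nu}$. Therefore, uniformly in $R$,
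$$
\sum_\alpha|\hat f_\alpha|\le C_0\|f\|_{C^{n+1}},\qquad
\Big\|f-\sum_{|\alpha|\le d}\hat f_\alpha T_\alpha(\cdot/R)\Big\|_{C^\nu}\le\frac Cd\|f\|_{C^{2\nu+n+1}}, \tag{B.2}
$$
where $C_0$ depends only on $n$.

*Proof of Theorem 4.3, part 1.* We show that $\tau_D\le4/\ell$ whenever $D\ge e^{C\ell}$.

**Step 1: a smooth certificate.** Fix a smooth function $\chi$ with $\chi(t)=t$ on $[0,1]$, with $0\le\chi'\le1$, and with $\chi'=0$ on $[2,\infty)$. On $\mathcal A$, put
$$
\bar V:=\ell\chi(W/\ell),\qquad\omega:=\chi'(W/\ell).
$$
Elsewhere put $\bar V:=\ell\chi(2)$ and $\omega:=0$. By Lemma B.3, both functions are smooth on $\mathbb R^n$ and have moderate derivatives of each fixed order. They satisfy $\mathcal L\bar V=-\omega\psi$, where products with $\omega$ are extended by zero.

We have $\bar V\ge\ell$ wherever $\omega\ne1$, so $\bar V\ge\ell(1-\omega)^2$. Also $\bar V\ge\min\{c_1\|x\|^2,1\}$. Hence $\bar V\ge8c\|x\|^2$ on $[-2,2]^n$, for a constant $c>0$ independent of $\ell$. On that cube,
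$$
f:=\bar V-\tfrac\ell2(1-\omega)^2-2c\|x\|^2\ge2c\|x\|^2 .
$$

Near $0$, the function $f=W-2c\|x\|^2$ does not depend on $\ell$. On a fixed ball, Taylor's formula gives $f=x^\top E(x)x$ with $E$ smooth and positive definite. Fix smooth functions with $\zeta_0^2+\zeta_1^2=1$, where $\zeta_0$ is supported in this ball and $\zeta_1$ vanishes near $0$. Put $u_0:=\zeta_1\sqrt f$ and $(u_1,\dots,u_n)^\top:=\zeta_0E^{1/2}x$. Then, on $[-2,2]^n$,
$$
\bar V=\sum_{i=0}^nu_i^2+\tfrac\ell2(1-\omega)^2+2c\|x\|^2. \tag{B.3}
$$
The functions $u_i$ and $1-\omega$ vanish at $0$. Their derivatives on this cube are moderate, since $f$ has a fixed positive lower bound on the part of the cube where $\zeta_1\neq0$.

**Step 2: truncating the weight.** Put $\eta:=\sqrt{c/\ell}\,/\,(C_0(n^3+n))$. For an integer $k\ge n+5$, let $\psi_k$ be the sum of $x^{2\alpha}$ over all $\alpha\ne0$ with $\max_j\alpha_j\le k$. On the unit cube,
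$$
\psi-\psi_k=(1+\psi)\Big(1-\prod_j(1-x_j^{2k+2})\Big).
$$
By (B.1), we have $x_j^2\le1-\kappa$ on the support of $\omega$, where $\kappa:=e^{-2\ell/c_1}$. Consider the functions
$$
\omega(\psi-\psi_k)\quad\text{and}\quad\omega x_j^{2k-1}\quad(1\le j\le n). \tag{B.4}
$$
Their derivatives of order at most $n+4$ are bounded on $\mathbb R^n$ by $e^{C\ell}k^{n+4}e^{-\kappa k/2}$. Since $k^{n+5}e^{-\kappa k/2}\le C\kappa^{-n-5}$, this bound is at most $e^{C\ell}/k$ with a larger $C$. Fix a moderate $k$ that makes it at most $\eta/2$.

From now on, take $R:=\sqrt{1+1/k}$. On $[-R,R]^n$ we have $x_j^{2k}\le e$, so $\psi_k$ and $x_j^{2k-1}$ have moderate $C^{n+4}$ norms there.

**Step 3: polynomial approximation.** Apply (B.2) to each $u_i$ and to $\omega$, and add the affine Taylor polynomial at $0$ of each error. This gives polynomials $\tilde u_i,\tilde\omega$ of degree at most $d$. Their errors lie in $\mathfrak m^2$ and have $C^{n+5}$ norm at most $e^{C\ell}/d$. Define
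$$
V_0:=\sum_i\tilde u_i^2+\tfrac\ell2(1-\tilde\omega)^2+2c\|x\|^2 .
$$
By (B.3), $V_0-\bar V\in\mathfrak m^3$ and $\|V_0-\bar V\|_{C^{n+5}}\le e^{C\ell}/d$. The polynomial
$$
z:=\mathcal LV_0+\tilde\omega\psi_k=\mathcal L(V_0-\bar V)+(\tilde\omega-\omega)\psi_k-\omega(\psi-\psi_k)
$$
therefore lies in $\mathfrak m^3$. By the bounds on (B.4), a moderate $d$ ensures
$$
\|z\|_{C^{n+4}}\le\eta,\qquad\|\tilde\omega x_j^{2k-1}\|_{C^{n+4}}\le\eta .
$$
Taylor's formula with integral remainder gives $z=\sum_{j,a,b}x_jx_ax_b\,z_{jab}$, where the $z_{jab}$ are polynomials with $\|z_{jab}\|_{C^{n+1}}\le\eta$.

Let $D\ge nk$. Assign each exponent $\alpha$ with $|\alpha|\le D$ and $\max_j\alpha_j>k$ to the first $j$ with $\alpha_j>k$. Writing $x^{2\alpha}=x_j^{2k}(x^{\alpha-ke_j})^2$ gives
$$
\|\Phi_D\|^2=\psi_k+\sum_jx_j^{2k}\,\Phi_D^\top\Pi_j\Phi_D,
$$
with diagonal zero–one matrices $\Pi_j$. Consequently,
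$$
\mathcal LV_0+\|\Phi_D\|^2=(1-\tilde\omega)\|\Phi_D\|^2+\sum_{j,a,b}x_j\,z_{jab}\,x_ax_b+\sum_jx_j\,(\tilde\omega x_j^{2k-1})\,\Phi_D^\top\Pi_j\Phi_D .
$$
Each $x_ax_b$ is a quadratic form in $\Phi_D$ of norm at most one. Expand the $n^3+n$ polynomials $z_{jab}$ and $\tilde\omega x_j^{2k-1}$ in the Chebyshev basis. By (B.2), their coefficients have total absolute sum at most $\sqrt{c/\ell}$. After normalizing these coefficients, we obtain
$$
\mathcal LV_0+\|\Phi_D\|^2=(1-\tilde\omega)\|\Phi_D\|^2+\sum_\iota\pi_\iota\,x_{j(\iota)}T_{\alpha(\iota)}(x/R)\,\Phi_D^\top Z_\iota\Phi_D. \tag{B.5}
$$
Here the sum is finite, $\pi_\iota\ge0$, $\sum_\iota\pi_\iota=1$, and the symmetric matrices $Z_\iota$ satisfy $\|Z_\iota\|\le\sqrt{c/\ell}$. The degree $d':=\max_\iota|\alpha(\iota)|$ is moderate. The weights and indices do not depend on $D$.

**Step 4: absorbing the errors.** Put $v_\iota:=\sqrt{c\pi_\iota}\,x_{j(\iota)}T_{\alpha(\iota)}(x/R)$. Let $U_a$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Pell's identity $1-T_a(t)^2=(1-t^2)U_{a-1}(t)^2$ and telescoping give
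$$
1-T_\alpha(t)^2=\sum_{i=1}^n(1-t_i^2)\Big(U_{\alpha_i-1}(t_i)\prod_{j<i}T_{\alpha_j}(t_j)\Big)^2 .
$$
It follows that
$$
c\|x\|^2-\sum_\iota v_\iota^2=\sigma_0+\sum_{i=1}^n(1-x_i^2/R^2)\,\sigma_i, \tag{B.6}
$$
where $\sigma_0=c\sum_\iota\pi_\iota(\|x\|^2-x_{j(\iota)}^2)$. Each $\sigma_i$ is a sum of squares of polynomials that vanish at $0$ and have degree at most $d'+1$. The Chebyshev recurrence gives $|T_a|_1,|U_a|_1\le3^a$. Hence $|\sigma_i|_1\le c\,9^{d'}$ for $i\ge1$.

Let $s_K$ be the Taylor polynomial of $\sqrt{1-t}$ of degree $K\ge1$. The full series has absolute coefficient sum $2$. Thus $s_K(t)^2-(1-t)$ has only terms of degree greater than $K$, with absolute coefficient sum at most $4$. Define
$$
\delta:=\sum_{i=1}^n\sigma_i\big(s_K(x_i^2/R^2)^2-1+x_i^2/R^2\big)\in\mathfrak m^3 .
$$
Since $R^{2k}\ge2$ and $\deg\delta\le2d'+2+4K$,
$$
|\mathcal L\delta|_1\le C\deg(\delta)\,|\delta|_1\le C(d'+K)\,9^{d'}\,2^{-K/k}.
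$$
As $k$ and $d'$ are moderate, a moderate $K$ makes $|\mathcal L\delta|_1\le\sqrt{c/\ell}$.

Suppose $D\ge\deg\mathcal L\delta$. Every monomial of $\mathcal L\delta$ has degree at least three, so it is some $x_j$ times two coordinates of $\Phi_D$. Hence
$$
\mathcal L\delta=\sum_jx_j\,\Phi_D^\top Z_j'\Phi_D,\qquad Z'_j\in\mathbb S^N,\qquad\sum_j\|Z'_j\|\le\sqrt{c/\ell}. \tag{B.7}
$$

Now put $V:=V_0+\delta$. By (B.5) and (B.7), the identity of Lemma B.2 holds with the pairs $(v,S)$ given by
$$
\big(\sqrt{\ell/2}\,(1-\tilde\omega),\ \sqrt{2/\ell}\,I_N\big),\qquad
\big(v_\iota,\ \sqrt{\pi_\iota/c}\,Z_\iota\big),\qquad
\big(\sqrt c\,x_j,\ Z'_j/\sqrt c\big).
$$
By (B.6),
$$
V-\sum v^2=\sum_{i=0}^n\tilde u_i^2+\sigma_0+\sum_{i=1}^n\sigma_i\,s_K(x_i^2/R^2)^2,
$$
which is a sum of squares of polynomials vanishing at $0$.

All degree requirements on $D$ are moderate. Lemma B.2 therefore gives
$$
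\tau_D\le\frac2\ell+\frac1\ell+\frac1\ell=\frac4\ell\qquad\text{for all }D\ge e^{C\ell}.
$$
For $D\ge e^C$, take $\ell=(\log D)/C$. Enlarging $C_p$ covers the finitely many remaining degrees. ∎

### B.4. Certified sets and the lower bound

*Proof of Theorem 4.3, part 2.* By Theorem 4.1, the feasible point gives $F\in\mathcal H$ with $P(F)=P$ and $\phi(F)^2\le\tau$. If $\tau=0$, then (2.5) shows that the ROA is $\mathbb R^n$, and both inclusions hold.

Otherwise, apply Proposition 3.3 with $\rho^2=1/\tau\ge(\log D)/(C_p+1)$ and $\theta=1/2$. Since $W_{\Phi_D}\le W$ on $\mathcal A$, the inclusions hold with $c_p=1/(6C_p+6)$. The last assertion follows from the continuity of $W$. ∎

*Proof of the sharpness statement.* Let $p(x)=-x+4x^3$ and $F\in\mathcal H$. At the equilibrium $x=1/2$, inequality (2.5) gives $\phi(F)^2V(1/2)\ge1$. Thus $\rho:=1/\phi(F)$ is finite and $V(1/2)\ge\rho^2$.

Put $a:=1/(2\cosh(1/(2D)))$. Since $\deg V\le2D$, Chebyshev's extremal inequality gives
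$$
V(1/2)\le T_{2D}\big(1/(2a)\big)\max_{|x|\le a}V(x)=\cosh(1)\max_{|x|\le a}V(x).
$$
Hence some $x$ with $|x|\le a$ has $V(x)>\rho^2/4$. By Proposition 3.3, $W_{\Phi_D}(x)>\rho^2/6$.

On $[-1/2,1/2]$ we have $\|\Phi_D(t)\|^2\le\frac43t^2$. Therefore
$$
W_{\Phi_D}(x)\le\frac43\int_0^a\frac{t^2\,dt}{t-4t^3}=-\frac13\log\tanh\frac1{2D}\le\frac13\log(3D).
$$
It follows that $\rho^2<2\log(3D)$ for every $F\in\mathcal H$. Theorem 4.1 now gives $\tau_D\ge1/(2\log(3D))$. ∎
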